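\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A randomized Newton conditional gradient method and the evaluation complexity of constrained nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors and for every convex compact set $C\subset\R^n$, how many evaluations of $F$ are needed to solve $F(x)=0$, $x\in C$, locally and without a Jacobian. For residual $\varepsilon$, the answer is the metric entropy of $C$ at scale $\varepsilon$. The upper bound is attained by a randomized Newton conditional gradient method. It holds under a majorant condition, and globally for linear systems, and it involves neither the dimension nor the condition number. The lower bound holds for all randomized methods, already on linear systems of condition number two. If the error is measured by the distance to the root, the scale is divided by the condition number. The deterministic complexity of linear systems is given instead by the Kolmogorov widths of $C$, and can be exponentially larger. Applications to monotone, sparse and low-rank solutions are provided.
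\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; Jacobian-free Newton method; conditional gradient method; evaluation complexity; metric entropy; Kolmogorov width.

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C,
\end{equation}
where $F:\Omega\to\R^n$ is continuously differentiable on an open set $\Omega\subset\R^n$ and $C\subset\Omega$ is convex and compact. Gon\c calves and Melo \cite{GM} solved \eqref{eq:p} by following each Newton step with a conditional gradient (CondG) loop, which restores feasibility by minimizing linear functions over $C$. With large problems in mind, Gon\c calves and Oliveira \cite{GO} allowed an approximate Jacobian and an inexact linear solve, and proved local convergence under a majorant condition; see \cite{GO2,OF} for later developments. The theory in \cite{GO} takes a good approximation of the whole Jacobian as given. In the experiments there it was rebuilt by finite differences, either at every iteration or, for the secant variants, periodically. Unless the Jacobian has known structure, each rebuild costs $n$ evaluations of $F$.

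Without a constraint, this cost is unavoidable. Newton--Krylov methods \cite{KK} use only products $F'(x)v$, but Derezi\'nski, Epperly and Meyer \cite{DEM} proved that every randomized method needs $n/2$ such products on some orthogonal linear systems. A constraint, however, carries information about the root. The methods above treat it only as something to be restored after the Newton step. Our goal is to find out how much this information is worth.

Normalize $\|F'\|\le1$, and let $H(\varepsilon)$ be the logarithm of the number of balls of radius $\varepsilon$ needed to cover $C$. We show that, up to logarithmic factors,
\begin{center}
\emph{$H(\varepsilon/10)$ evaluations suffice, and $H(5\varepsilon)$ are necessary,\\ to find $x\in C$ with $\|F(x)\|\le\varepsilon$.}
\end{center}
So the entire solve costs about one evaluation for each bit needed to describe a point of $C$ to that accuracy. Both bounds hold for each individual set $C$. For deterministic methods on linear systems, the least residual is, within a factor of two and a shift of index, the Kolmogorov width of $C$.

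Two earlier approaches can use fewer than $n$ evaluations. Reduced basis methods work in a subspace and are limited by the Kolmogorov width \cite{OR}. Randomized derivative-free methods \cite{CR,NS,Sh} can be applied to $\|F\|$, and their dependence on $n$ can be logarithmic under sparsity or in the $\ell_1$ geometry \cite{Sh,WDBS}. For linear systems, the two-point bound of \cite{Sh} grows like $\varepsilon^{-2}$. On the set of bounded monotone profiles, for example, the guarantees of both approaches are at best of order $\min\{n,\varepsilon^{-2}\}$, whereas ours is $\varepsilon^{-1}$ up to logarithms. Gaussian widths also govern the sketching of constrained least squares problems \cite{PW}, but those sketches are products with the transpose, which values of $F$ do not supply. The gain from randomization in recovering a vector from linear measurements is studied in \cite{KNU}. To our knowledge, no characterization of the evaluation complexity of \eqref{eq:p} was available, even for affine $F$.

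Subsection~\ref{sec:not} fixes the notation. Section~\ref{sec:met} describes the method and states the results. The upper bound is proved in Section~\ref{sec:up} and the lower bounds in Section~\ref{sec:low}. Section~\ref{sec:ex} treats particular sets, and some remarks close the paper.

\subsection{Notation and basic assumptions}\label{sec:not}

We assume that $F(x_*)=0$ for some $x_*\in C$, that $D:=\diam C>0$, and that $\|F'(x)\|\le L$ on $C$ for a known $L>0$. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\B$ is the closed unit ball. The letter $c$ denotes positive absolute constants, which may change from line to line. We put
\[
|v|_*:=\|F'(x_*)v\|,\qquad \ell_x(u):=\big(F(x)+F'(x)(u-x)\big)/L .
\]
An $s$-net of $C$ is a subset of $C$ within distance $s$ of every point of $C$. The \emph{metric entropy} $H(s)$ is the natural logarithm of the least size of an $s$-net. The \emph{Kolmogorov width} is $d_m:=\min_E\max_{x\in C}\dist(x,E)$, where $E$ ranges over affine subspaces of dimension at most $m$.

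For a subspace $V$, the orthogonal projections onto $V$ and $V^\perp$ are written $P$ and $Q$. With $Z$ a standard Gaussian vector, the \emph{Gaussian width} of a bounded set $S$ is $w(S):=\E\sup_{x\in S}\ip{x}{Z}$. We have $w(\conv S)=w(S)$, and
\begin{equation}\label{eq:w}
w(QS)\le w(S),\qquad \diam S\le\sqrt{2\pi}\,w(S),
\end{equation}
by Jensen's inequality and by considering two-point subsets, respectively.

Arithmetic is exact, and all methods and oracles are measurable. Since $F'$ is uniformly continuous near $C$, for each $\tau>0$ a short enough forward difference gives $F'(x)v/L$ with error at most $\tau\|v\|$, for all $x\in C$ and $v\in\R^n$. We assume that such a step length is available. Once $F(x)$ is known, each product costs one evaluation. A linear optimization (LO) oracle for a set returns a minimizer of a given linear function over it.

\section{The method and its complexity analysis}\label{sec:met}

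The randomized Newton conditional gradient (RN-CondG) method approximately minimizes the linearized residual $\|\ell_{x_k}\|$ over a subset of $C$, without forming the Jacobian.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf RN-CondG method}
\begin{description}
\item[Step 0.] Take $x_0\in C$, a tolerance $\varepsilon>0$, an integer $J\ge1$, and $k=0$.
\item[Step 1.] If $\|F(x_k)\|\le L\varepsilon$, {\bf stop}. Otherwise select a nonempty convex compact set $K_k\subset C$, a subspace $V_k$ and numbers $\bar w_k,\varepsilon_k>0$.
\item[Step 2.] Make $J$ independent calls of $\mbox{RCondG}(x_k,K_k,V_k,\bar w_k,\varepsilon_k)$. Let $x_{k+1}$ be the output $z$ for which $\|\ell_{x_k}(z)\|$, computed with the same differences as in the procedure, is least.
\item[Step 3.] Increase $k$ by one and return to Step 1.
\end{description}
\end{minipage}}

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
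{\bf RCondG procedure} $z=\mbox{RCondG}(x,K,V,\bar w,\epsilon)$
\begin{description}
\item[P0.] Put $\delta=\epsilon/45$ and
\[
m=\lceil \bar w^2/\delta^2\rceil,\quad T=m+\lceil D^2/\delta^2\rceil,\quad p=\frac mT,\quad a=\frac T{\sqrt m},\quad \alpha=\frac1{4T\delta}.
\]
Products with $A:=F'(x)/L$ are computed by differences with $\tau=\delta/(10nD)$. Pick $u_0\in K$ and draw independent Bernoulli$(p)$ variables $\iota_1,\dots,\iota_T$. If their sum exceeds $4m$, return $u_0$. Otherwise compute $\ell_x(u_0)$ and $AP$, and put $g_0=y_1=0$, $z_0=u_0$, $t=1$.
\item[P1.] Draw independent standard Gaussian vectors $Z_t,\xi_t$. Put $g_t'=g_{t-1}+(AP)^\top y_t$ and obtain from the LO oracle a minimizer $u_t$ of $\ip{g_t'-aQZ_t}{u}$ over $u\in K$.
\item[P2.] Put
\begin{align*}
g_t&=g_t'+\frac{\iota_t}{p}\,\ip{y_t}{AQ\xi_t}\,Q\xi_t,\\
r_t&=\ell_x(u_0)+AP(u_t-u_0)+\frac{\iota_t}{p}\,AQ(u_t-u_0).
\end{align*}
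Let $y_{t+1}$ be the projection of $y_t+\alpha r_t$ onto $\B$, and let $z_t=z_{t-1}+(u_t-z_{t-1})/t$.
\item[P3.] If $t=T$, return $z_T$. Otherwise increase $t$ by one and return to P1.
\end{description}
\end{minipage}}

\medskip\noindent
{\bf Remarks.} 1) The Jacobian is measured on $V$ and only probed on $V^\perp$. A round with $\iota_t=0$ needs no evaluation of $F$, and a round with $\iota_t=1$ needs two.
2) All iterates are feasible. If $F$ may be evaluated only on $C$, one can work in the affine hull of $C$ and take the differences at a relative interior point close to $x$.
3) The procedure plays the game $\min_{u\in K}\max_{y\in\B}\ip{y}{\ell_x(u)}$. This view of CondG is taken from \cite{AW}, the perturbation in P1 and its potential function from \cite{ALST,KV}, and the Gaussian difference estimate from \cite{NS}.

\medskip
Our main result follows. Its hypothesis is a majorant condition in the seminorm $|\cdot|_*$, and $F'(x_*)$ need not be invertible.

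\begin{theorem}\label{th:up}
Let $0<\varepsilon\le D$, $h:=\max\{3,H(\varepsilon/10)\}$ and $\Gamma:=h\log^4h$. There are a polytope $K\subset C$, a subspace $V$ and a number $\bar w$, depending only on $C$ and $\varepsilon$, with the following property. Suppose that a nondecreasing function $\omega:[0,\sigma]\to[0,1/9]$, where $\sigma>0$, satisfies
\begin{equation}\label{eq:M}
\|(F'(x)-F'(x_*))v\|\le\omega(|x-x_*|_*)\,|v|_*
\end{equation}
for all $v\in\R^n$ and all $x\in C$ with $|x-x_*|_*\le\sigma$. Run the RN-CondG method with $|x_0-x_*|_*\le\sigma$ and $(K_k,V_k,\bar w_k,\varepsilon_k)=(K,V,\bar w,\varepsilon/10)$. Then:
\begin{itemize}
\item[a)] Each iteration uses at most $cJ\Gamma$ evaluations of $F$ and $cJ(\Gamma+D^2/\varepsilon^2)$ LO calls.
\item[b)] With probability at least $1-N2^{-J}$, the method stops within $N=\lceil4\log(2D/\varepsilon)\rceil$ iterations. If $\omega(s)\le(s/\sigma)^\theta/9$ for some $\theta\in(0,1]$, one may take $N=\lceil c\,\theta^{-1}\log\log(16D/\varepsilon)\rceil$. If $F$ is affine, one may take $N=1$ and any $x_0\in C$.
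\end{itemize}
The same statements hold with $K=C$ and a suitable $\bar w$, if $\Gamma$ is replaced by
\begin{equation}\label{eq:dud}
h\log^4h+\Big(\frac1\varepsilon\int_0^{\varepsilon/10}\sqrt{H(s)}\,ds\Big)^2 .
\end{equation}
\end{theorem}

Condition \eqref{eq:M} holds for small $\sigma$ whenever $F'(x_*)$ is invertible. The next corollary covers the classes of functions considered in \cite{GO}.

\begin{corollary}
Let $F'(x_*)$ be invertible, $\beta=\|F'(x_*)^{-1}\|$ and $\chi=\cond F'(x_*)$. Assume that
\[
\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le 1+f'(\|x-x_*\|),\qquad x\in C,\ \|x-x_*\|<\kappa,
\]
where $f'$ is continuous and increasing on $[0,\kappa)$ and $f'(0)=-1$. Then Theorem~\ref{th:up} applies with every $\sigma>0$ such that $\beta\sigma<\kappa$ and $\chi(1+f'(\beta\sigma))\le1/9$. The doubly logarithmic bound on $N$ holds in the H\"older case $1+f'(t)=\Lambda t^\theta$, and with $\theta=1$ in the Smale case $1+f'(t)=(1-\gamma t)^{-2}-1$.
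\end{corollary}
\begin{proof}
Since $\|v\|\le\beta|v|_*$, condition \eqref{eq:M} holds with $\omega(s)=\chi(1+f'(\beta s))$. In the H\"older case $\omega(s)=\omega(\sigma)(s/\sigma)^\theta$. In the Smale case $\omega$ is convex and $\omega(0)=0$, so $\omega(s)\le\omega(\sigma)s/\sigma$.
\end{proof}

In the next two theorems, a method knows $C$ completely and has unlimited computing power. It evaluates $F$ at no more than $m$ adaptively chosen points of $\R^n$ and outputs $\hat x\in\R^n$. Let $\mathcal A$ be the class of maps $F(x)=A(x-x_*)$ with $x_*\in C$ and $\|A\|\le1$. Let $\mathcal N_\chi$ be the class of smooth maps on $\R^n$ with a root $x_*\in C$ such that $\|F'\|\le2$, $\|F'(x_*)^{-1}\|\le\chi$, and \eqref{eq:M} holds everywhere with $\omega\equiv1/9$.

\begin{theorem}\label{th:low}
Consider any randomized method, and let $\varepsilon>0$.
\begin{itemize}
\item[a)] If $\|F(\hat x)\|\le\varepsilon$ with probability at least $3/4$ for each $F\in\mathcal A$ with $\cond A\le2$, then
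\[
m+1\ge \frac{c\,H(5\varepsilon)}{\log(2+nD/\varepsilon)} .
\]
\item[b)] Let $\chi\ge2$ and $\varepsilon\le D/6$. If $\|\hat x-x_*\|\le\varepsilon$ with probability at least $3/4$ for each $F\in\mathcal N_\chi$, then
\[
m+1\ge \frac{c\,H(10^3\varepsilon/\chi)}{\log(2+n\chi D/\varepsilon)} .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{th:up} matches both bounds up to logarithmic factors and constants in the scale. With $J=2$, it solves every system in $\mathcal A$, however ill-conditioned, with $ch\log^4h$ evaluations. On $\mathcal N_\chi$ we have $\|x-x_*\|\le\frac98\chi\|F(x)\|$ by \eqref{eq:res} below, so it reaches distance $\varepsilon$ at a cost governed by $H(\varepsilon/(23\chi))$.
\end{remark}

\begin{theorem}\label{th:det}
If $d_{m+1}>0$, then for every deterministic method with $m$ evaluations there is $F\in\mathcal A$ such that $\|F(\hat x)\|\ge d_{m+1}/2$, $\cond A\le3D/d_{m+1}$, and $x_*$ is an extreme point of $C$. Conversely, a deterministic method with $m+1$ evaluations finds $\hat x\in C$ with $\|F(\hat x)\|\le2d_m$ for all $F\in\mathcal A$.
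\end{theorem}

The polytope in Theorem~\ref{th:up} is the convex hull of a net, and its LO oracle may be expensive. By \eqref{eq:dud}, the oracle of $C$ itself gives the same order of evaluations whenever $H(s)\le h\,(\varepsilon/s)^{\gamma}$ for $s\le\varepsilon/10$ and a fixed $\gamma<2$. The next result, with $\rho=n^{-1/4}$ for instance, shows that finer scales cannot be ignored if $C$ is known only through its oracle.

\begin{proposition}\label{pr:lo}
For $0<\rho\le1/4$ and a unit vector $u$, let $C_u=\conv(\{u\}\cup\rho\B)$. Its entropy is at most $\log(2+1/s)$ at every scale $s\ge2\rho$. Suppose that a randomized method with $m$ evaluations accesses $C_u$ only through $T$ LO calls, and attains $\|F(\hat x)\|\le1/2$ with probability at least $3/4$ for all $u$ and all $F(x)=U(x-u)$ with $U$ orthogonal. Then $m\ge\rho^2n/16$ or $T+1\ge\frac18\exp(\rho^2n/16)$.
\end{proposition}

\section{Proof of Theorem~\ref{th:up}}\label{sec:up}

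We first show that a net of a convex set has small Gaussian width once a few directions are removed. Next we show that the cost of RCondG is the number of removed directions plus the squared ratio of the remaining width to the tolerance. The outer iteration is analyzed last.

The geometric part is in the spirit of Milman and Pisier \cite{MP} and of Milman and Szarek \cite{MS}. The latter bounded, up to logarithms, the mean width inside the unit ball of a polytope with few vertices and small covering number. We give a direct proof of the form we need. It uses Maurey's sampling argument, midpoint rounding as in the theory of approximate convexity \cite{HU}, and Pisier's way of isolating the linear part of a function of a Gaussian vector \cite{Pi}.

For a finite set $S$, let $X(Z)$ be the almost surely unique maximizer of $\ip{x}{Z}$ over $S$, and put $R(S):=\E[X(Z)Z^\top]$. This matrix is the Hessian at $0$ of the smooth convex function $g\mapsto\E\max_{x\in S}\ip{x}{g+Z}$. Hence it is symmetric and positive semidefinite. Its trace is $w(S)$.

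\begin{lemma}\label{le:mid}
Let $|S|\le e^h$ with $h\ge3$, and assume that the midpoint of any two points of $S$ is within distance $1$ of $S$. Then $w(S)\le c\sqrt h\,\big(\log^2h+\|R(S)\|_F\big)$.
\end{lemma}
\begin{proof}
For $y,y'\in S$, fix a point $\pi(y,y')\in S$ nearest to $(y+y')/2$. Let $U\subset\B$ consist of the vectors $\pm((y+y')/2-\pi(y,y'))$ and, for $y\ne y'$, the vectors $(y-y')/\|y-y'\|$. Put $\psi(z)=\max_{u\in U}\ip uz$. The set $U$ is symmetric and $|U|\le3e^{2h}$, so $\psi\ge0$ and $(\E\psi(Z)^2)^{1/2}\le c_0\sqrt h$ for an absolute constant $c_0$.

Let $\Delta=\diam S$ and let $l\ge1$ be an integer. We claim that
\begin{equation}\label{eq:round}
\ip{x-x'}{z}\le\psi(z)\big(\|x-x'\|+4l+2^{1-l/2}\Delta\big),\qquad x,x'\in\conv S,\ z\in\R^n .
\end{equation}
By induction on $l$, every average of $2^l$ points of $S$ has the form $Y+W$ with $Y\in S$ and $W\in l\conv U$. Apply this to $2^l$ independent random points of $S$ with mean $x$. Then $x=\E(Y+W)$ and $\E\|Y-x\|\le l+2^{-l/2}\Delta$. Define $Y',W'$ from $x'$ in the same way. Taking expectations in $\ip{Y-Y'}{z}\le\psi(z)\|Y-Y'\|$ and $\ip{W-W'}{z}\le2l\psi(z)$ proves \eqref{eq:round}.

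Bernstein's inequality gives $|\phi'(0)|\le2l\max_{[-1/2,1/2]}|\phi|$ for polynomials $\phi$ of degree at most $l$. By the Hahn--Banach theorem there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2l$, with $\int\phi\,d\nu=\phi'(0)$ for these polynomials. Define
\[
X_\rho(z)=\E X\big(\rho z+\sqrt{1-\rho^2}\,Z\big)\in\conv S,\qquad \widetilde X(z)=\int X_\rho(z)\,d\nu(\rho).
\]
Passing from $X$ to $X_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$. So $\widetilde X$ keeps the linear component $z\mapsto R(S)z$, loses the other components of degree at most $l$, and multiplies the rest by factors of modulus at most $l2^{-l}$. Therefore
\[
\E\ip{\widetilde X(Z)}{Z}=w(S),\qquad \big(\E\|\widetilde X(Z)\|^2\big)^{1/2}\le\|R(S)\|_F+l2^{-l}\Delta .
\]
The positive and negative parts of $\nu$ have the same mass $\mu\le l$. Thus, for each $z$, $\widetilde X(z)=\mu(x-x')$ with $x,x'\in\conv S$. By \eqref{eq:round} and the Cauchy--Schwarz inequality,
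\[
w(S)\le c_0\sqrt h\,\big(\|R(S)\|_F+4l^2+3l2^{-l/2}\Delta\big).
\]
By \eqref{eq:w}, some $l\le c\log h$ makes the contribution of the last term at most $w(S)/2$.
\end{proof}

\begin{proposition}\label{pr:geo}
Let $S$ be an $s$-net of $C$ with $|S|\le e^h$, $h\ge3$. There is a subspace $V$ such that
\[
\dim V\le ch,\qquad w(QS)\le c\,s\sqrt h\log^2h .
\]
\end{proposition}
\begin{proof}
Scale so that $s=1$, and put $\lambda=h^{-1/2}\log^2h$. Let $M$ minimize
\[
w(MS)-\lambda\log|\det M|\quad\text{subject to}\quad\|M\|\le1 .
\]
A minimizer exists and is invertible. The problem is invariant under left multiplication by orthogonal matrices, so we may take $M$ symmetric positive definite. Write $w_0=w(MS)$ and $R=R(MS)$.

For a unit vector $v$ and small $t\ge0$, the matrix $(I-tvv^\top)M$ is feasible. The derivative of the objective at $t=0$ is $\lambda-v^\top Rv$, which must be nonnegative. Hence $0\preceq R\preceq\lambda I$, and $\|R\|_F^2\le\lambda\tr R=\lambda w_0$. Since $C$ is convex and $\|M\|\le1$, Lemma~\ref{le:mid} applies to $MS$. It gives $w_0\le c\lambda h+c\sqrt{\lambda h w_0}$, so $w_0\le c\lambda h$.

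Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue less than $1$. Then $QM=Q$, so $w(QS)\le w_0$ by \eqref{eq:w}. For small $t>0$ the matrix $(I+tP)M$ is feasible, and $w((I+tP)MS)\le(1+t)w_0$. Minimality gives $\lambda\dim V\log(1+t)\le tw_0$. Letting $t\to0$, we obtain $\dim V\le w_0/\lambda\le ch$.
\end{proof}

We now turn to the procedure.

\begin{lemma}\label{le:proc}
A call of RCondG uses at most $\dim V+8m+1$ evaluations besides $F(x)$, and at most $T+1$ LO calls. If $\bar w\ge w(QK)$, then with probability at least $1/2$ its output satisfies
\[
\|\ell_x(z)\|\le\min_{u\in K}\|\ell_x(u)\|+44\delta .
\]
\end{lemma}
\begin{proof}
The counts are clear. Write $\ell=\ell_x$. The early exit in P0 has probability at most $1/4$. Since $z_T\in K$, by Markov's inequality it suffices to prove, for the procedure without that exit, that
\begin{equation}\label{eq:goal}
\E\|\ell(z_T)\|\le\min_{u\in K}\|\ell(u)\|+11\delta .
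\end{equation}
We regard $\iota_t$ as drawn in round $t$, and write $\E_t$ for expectation given the earlier rounds. Translate so that $u_0=0$. Note that $\|A\|\le1$ and $\|\ell\|\le2D$ on $C$. Until the last part of the proof, products with $A$ are taken to be exact.

\emph{The sequence $u_t$.} Define the convex, $D$-Lipschitz function
\[
\Psi(g)=\E\max_{u\in K}\ip{aQZ-g}{u}.
\]
It satisfies $\Psi(0)\le a\bar w\le T\delta$ and $\Psi(g)\ge-\ip gu$ for all $u\in K$. With $\bar u_t=\E_tu_t$, the vector $-\bar u_t$ is a subgradient of $\Psi$ at $g_t'$. Hence
\begin{equation}\label{eq:known}
\Psi(g_t')\le\Psi(g_{t-1})-\ip{PA^\top y_t}{\bar u_t}.
\end{equation}
For a unit vector $v\in V^\perp$, the function $s\mapsto\Psi(g+sv)$ is smooth. Differentiating the Gaussian density shows that its second derivative is $a^{-1}\E[\ip uv\ip Zv]$, where $u$ is the maximizer in the definition of $\Psi(g+sv)$. This is at most $w(vv^\top K)/a\le\bar w/a$. Thus
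\begin{equation}\label{eq:smooth}
\Psi(g_t'+v)\le\Psi(g_t')-\ip{v}{\bar u_t}+\frac{\bar w}{2a}\|v\|^2,\qquad v\in V^\perp .
\end{equation}
Next let $\eta$ be a centered Gaussian vector with covariance at most $s^2Q$. By Jensen's inequality, raising the covariance to $s^2Q$ can only increase $\E\Psi(g+\eta)$. So
\begin{equation}\label{eq:heat}
\E\Psi(g+\eta)\le\E\max_{u\in K}\big\langle\sqrt{a^2+s^2}\,QZ-g,u\big\rangle\le\Psi(g)+\frac{\bar w}{2a}s^2 .
\end{equation}
Put $q=QA^\top y_t$, so that $\|q\|\le1$. Splitting $Q\xi_t$ along $q$ gives
\[
g_t-g_t'=\frac{\iota_t}{p}\big(\zeta^2q+\zeta\|q\|\xi'\big),
\]
where $\zeta$ is standard normal and $\xi'$ is an independent centered Gaussian vector with covariance at most $Q$. Condition on $\iota_t$ and $\zeta$, apply \eqref{eq:heat} and then \eqref{eq:smooth}, and average. As $\E(\zeta^2+\zeta^4)=4$ and $\bar w/(ap)\le\delta$, we get $\E_t\Psi(g_t)\le\Psi(g_t')-\ip q{\bar u_t}+2\delta$. Add \eqref{eq:known}, sum over $t$, and use $\E g_T=\sum_t\E A^\top y_t$. This yields
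\begin{equation}\label{eq:u}
\E\sum_{t=1}^T\ip{y_t}{\ell(u_t)-\ell(u)}\le3T\delta,\qquad u\in K .
\end{equation}

\emph{The sequence $y_t$.} For $y\in\B$, nonexpansiveness of the projection gives
\begin{equation}\label{eq:ogd}
\|y_{t+1}-y\|^2\le\|y_t-y\|^2+2\alpha\ip{r_t}{y_t-y}+\alpha^2\|r_t\|^2 .
\end{equation}
Summing and maximizing over $y$, we find
\[
\Big\|\sum_tr_t\Big\|\le\sum_t\ip{r_t}{y_t}+\frac1{2\alpha}+\frac\alpha2\sum_t\|r_t\|^2 .
\]
The vectors $r_t-\ell(u_t)=(\iota_t/p-1)AQu_t$ have mean zero given $u_t$ and the earlier rounds. By \eqref{eq:w}, their second moments are at most $2\pi\bar w^2/p\le2\pi T\delta^2$. So their sum has expected norm at most $3T\delta$, and $\E\|r_t\|^2\le4D^2+2\pi T\delta^2\le11T\delta^2$. Since $\sum_t\ell(u_t)=T\ell(z_T)$,
\begin{equation}\label{eq:y}
T\,\E\|\ell(z_T)\|\le\E\sum_t\ip{y_t}{\ell(u_t)}+7T\delta .
\end{equation}
Together, \eqref{eq:u} and \eqref{eq:y} give \eqref{eq:goal} with $10\delta$ in place of $11\delta$.

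\emph{Errors in the differences.} The computed $AP$ has error at most $\tau\sqrt n$, and the computed $g_t-g_t'$ has error of expected norm at most $\tau n$. Each error enters the derivation of \eqref{eq:u} twice, in the recursion for $\Psi$ and in $\E\ip{g_T}{u}$, each time with a factor at most $D$. So the right side of \eqref{eq:u} grows by at most $4n\tau DT$. The computed $r_t$ has an error $\eta_t$ with $\E\|\eta_t\|\le3n\tau D$. Keeping the symbol $r_t$ for the exact expression, this adds at most $4\alpha\|\eta_t\|$ to the right side of \eqref{eq:ogd}, because $\diam\B=2$. So the right side of \eqref{eq:y} grows by at most $6n\tau DT$. The total is $10n\tau DT=T\delta$, and \eqref{eq:goal} follows.
\end{proof}

\begin{lemma}\label{le:step}
Assume \eqref{eq:M} and write $e_k=|x_k-x_*|_*$. Suppose that $e_k\le\sigma$, that $\bar w_k$ is at least the Gaussian width of the projection of $K_k$ onto $V_k^\perp$, and that $\dist(x_*,K_k)\le\varepsilon_k\le\|F(x_k)\|/(10L)$. Then, with conditional probability at least $1-2^{-J}$,
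\begin{equation}\label{eq:step}
e_{k+1}\le\tfrac92\,\omega(e_k)e_k+\tfrac94L\varepsilon_k\le\tfrac34e_k .
\end{equation}
\end{lemma}
\begin{proof}
Write $\ell=\ell_{x_k}$. Integrating \eqref{eq:M} along $[x_*,x_k]$ gives $\|F(x_k)-F'(x_*)(x_k-x_*)\|\le\omega(e_k)e_k$. Hence, whenever $e_k\le\sigma$,
\begin{equation}\label{eq:res}
\tfrac89e_k\le\|F(x_k)\|\le\tfrac{10}9e_k,\qquad L\|\ell(x_*)\|\le2\omega(e_k)e_k .
\end{equation}
With probability at least $1-2^{-J}$, one of the calls satisfies the bound of Lemma~\ref{le:proc}. The comparison in Step 2 loses at most $2\tau D\le\delta$. In that case
\[
\|\ell(x_{k+1})\|\le\min_{u\in K_k}\|\ell(u)\|+\varepsilon_k\le\|\ell(x_*)\|+2\varepsilon_k .
\]
Using \eqref{eq:M} again,
\[
\tfrac89e_{k+1}\le\|F'(x_k)(x_{k+1}-x_*)\|=L\|\ell(x_{k+1})-\ell(x_*)\|\le4\omega(e_k)e_k+2L\varepsilon_k .
\]
This is the first inequality in \eqref{eq:step}. The second follows from $\omega\le1/9$ and $L\varepsilon_k\le e_k/9$.
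\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:up}]
Let $S$ be a smallest $\varepsilon/10$-net of $C$ and let $K=\conv S$. Take $V$ from Proposition~\ref{pr:geo}, and $\bar w=c\varepsilon\sqrt h\log^2h\ge w(QK)$. Then $\dim V+m\le c\Gamma$, and a) follows from Lemma~\ref{le:proc}.

As long as the method has not stopped, $\varepsilon/10\le\|F(x_k)\|/(10L)$. By Lemma~\ref{le:step} and induction, with probability at least $1-N2^{-J}$, inequality \eqref{eq:step} holds in each of the first $N$ iterations that is executed. On this event, $\|F(x_k)\|\le\frac{10}9(3/4)^kLD$, which gives the first value of $N$.

Assume now that $\omega(s)\le(s/\sigma)^\theta/9$. If the method does not stop at $x_{k+1}$, then $e_{k+1}>\frac9{10}L\varepsilon$, so $\frac94L\varepsilon_k\le e_{k+1}/4$. Then \eqref{eq:step} and $e_0\le\sigma$ give $e_{k+1}/e_0\le\frac23(e_k/e_0)^{1+\theta}$. Thus every $k\ge1$ at which the method does not stop satisfies
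\[
\tfrac9{10}\,\varepsilon/D\le e_k/e_0\le(2/3)^{(1+\theta)^{k-1}},
\]
which gives the second value of $N$. If $F$ is affine, \eqref{eq:M} holds with $\omega\equiv0$ and $\sigma=LD$, and \eqref{eq:step} gives $\|F(x_1)\|=e_1\le L\varepsilon$.

Finally, Dudley's inequality \cite[Corollary 2.2.8]{VW} states that
\[
\E\sup\{\ip{x-x'}{Z}:x,x'\in C,\ \|x-x'\|\le s\}\le c\int_0^s\sqrt{H(t)}\,dt .
\]
With \eqref{eq:w}, it gives $w(QC)\le w(QS)+c\int_0^{\varepsilon/10}\sqrt{H(t)}\,dt$. Enlarging $\bar w$ by the last term proves the statement for $K=C$.
\end{proof}

\section{Proofs of the lower bounds}\label{sec:low}

An evaluation returns $n$ exact real numbers, so we cannot simply count bits. We hide the root behind a Gaussian matrix, as in the hidden random matrix method \cite{BHSW,DEM}. The likelihood of $t$ answers then depends on the root through only $t+1$ parameters, and we integrate its maximum over them, following Shtarkov \cite{St}.

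\begin{lemma}\label{le:hide}
Let $S\subset\R^n$ be a finite set of diameter at most $D$ whose points are more than $5\epsilon$ apart, and let $z$ be uniform on $S$. There is a random $n\times n$ matrix $A$, independent of $z$ and with singular values in $[1/2,1]$, with the following property. If a randomized method evaluates $x\mapsto A(x-z)$ at $m\ge1$ points, then the probability that one of them is within $2\epsilon$ of $z$ is at most $(2+nD/\epsilon)^{cm}/|S|$.
\end{lemma}
\begin{proof}
Translate so that $0\in S$. Let $G$ be a standard Gaussian $n'\times n$ matrix with $n'=144n$. With probability at least $1-2e^{-s^2/2}$, all its singular values are within $\sqrt n+s$ of $\sqrt{n'}$ \cite[Theorem II.13]{DS}. So the event $\mathcal E$ that they lie in $[8\sqrt n,16\sqrt n]$ has probability at least $3/4$. Let $U$ be a uniformly random linear isometry from the range of $G$ onto $\R^n$. We take for $A$ the matrix $UG/(16\sqrt n)$ conditioned on $\mathcal E$. It suffices to bound, without conditioning, the probability that $\mathcal E$ holds and some point is within $2\epsilon$ of $z$.

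\emph{Reduction to products with $G$.} The values $UG(x-z)$ can be simulated from the inner products between the values $G(x-z)$. Indeed, given $U$ on the span of the earlier values, it sends a new orthogonal unit vector to a uniform unit vector orthogonal to the earlier images. Fix the randomness of this simulation and of the method, and reveal $b=Gz$ for free. We obtain a deterministic method that asks for products $Gv_1,Gv_2,\dots$. We may assume that the $v_i$ are orthonormal and that there are exactly $\min\{m,n\}$ of them. Their span contains all the evaluation points.

Put $E_t=\operatorname{span}(v_1,\dots,v_t)$. Let $\mathcal E_t$ be the event that $\mathcal E$ holds and $t$ is the first index with $\dist(z,E_t)\le2\epsilon$. Clearly $\Pr(\mathcal E_0)\le1/|S|$. The lemma follows by summation once we show that
\begin{equation}\label{eq:Et}
\Pr(\mathcal E_t)\le(2+nD/\epsilon)^{ct}/|S|,\qquad t\ge1 .
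\end{equation}

\emph{The likelihood.} Let $B=[Gv_1,\dots,Gv_{t-1}]$. The pair $(b,B)$ determines $v_1,\dots,v_t$. Let $\varphi$ be the standard Gaussian density on $n'\times(t-1)$ matrices, and $\varphi_\rho$ the density of $N(0,\rho^2I_{n'})$. For fixed $z$, on the set where $z\notin E_{t-1}$, the pair $(b,B)$ has density
\begin{equation}\label{eq:dens}
\varphi(B)\,\varphi_\rho(b-\mu),\qquad \rho=\dist(z,E_{t-1}),\quad \mu=B\,(\ip z{v_i})_{i<t}.
\end{equation}
For vectors $v_i$ fixed in advance this is immediate. In the adaptive case, given the earlier answers, $G$ remains standard Gaussian on the orthogonal complement of $z$ and the earlier $v_i$. So the conditional density of each answer is the same as for fixed vectors, and their product is again \eqref{eq:dens}.

On $\mathcal E_t$ we have $\|B\|\le16\sqrt n$ and $2\epsilon<\rho\le D$, and $\mu$ lies in the ball of radius $16\sqrt nD$ in the range of $B$. Choose $\mu'$ with $\|\mu-\mu'\|\le\epsilon/\sqrt{n'}$ from a smallest net of this ball. Choose $\rho'$ from the grid $\{\epsilon(1+1/n')^j:j\ge0\}$ with $1+1/n'\le\rho'/\rho\le(1+1/n')^2$. Then, for every $b$,
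\[
\frac{\varphi_\rho(b-\mu)}{\varphi_{\rho'}(b-\mu')}\le\Big(\frac{\rho'}\rho\Big)^{n'}\exp\Big(\frac{\|\mu-\mu'\|^2}{2(\rho'^2-\rho^2)}\Big)\le e^3 .
\]
The pair $(\mu',\rho')$ belongs to a set $\mathcal G(B)$ of at most $(2+nD/\epsilon)^{ct}$ elements, which does not depend on $b$ or $z$.

For given $(b,B)$, at most $(1+D/\epsilon)^t$ points of $S$ are within $2\epsilon$ of $E_t$. This is because their projections onto $E_t$ lie in $D\B$ and are more than $3\epsilon$ apart. Therefore
\[
\Pr(\mathcal E_t)\le\frac{e^3(1+D/\epsilon)^t}{|S|}\int\varphi(B)\sum_{(\mu',\rho')\in\mathcal G(B)}\int\varphi_{\rho'}(b-\mu')\,db\,dB ,
\]
which proves \eqref{eq:Et}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:low}]
a) Let $S$ be a maximal subset of $C$ with distances greater than $5\varepsilon$, so that $\log|S|\ge H(5\varepsilon)$. Take $F(x)=A(x-z)$ from Lemma~\ref{le:hide} with $\epsilon=\varepsilon$. If $\|F(\hat x)\|\le\varepsilon$, then $\|\hat x-z\|\le2\varepsilon$. Apply the lemma, counting $\hat x$ as an additional point.

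b) The claim is trivial for $n=1$, so let $n\ge2$. Take $u,u'\in C$ at distance $D$, and use orthonormal coordinates $x=(y,t)\in\R^{n-1}\times\R$ with the last axis along $u'-u$. Put $\epsilon=72\varepsilon/\chi$. The set $(C+u)/2$ contains at least $e^{H(12\epsilon)}$ points that are more than $6\epsilon$ apart. A fraction at least $(1+\chi D/\varepsilon)^{-1}$ of them have their last coordinate in one interval $[t_0,t_0+\varepsilon/\chi]$. Write these as $(z,t_z)$, $z\in S$. The points of $S\subset\R^{n-1}$ are more than $5\epsilon$ apart.

Draw $z$ and $A$ as in Lemma~\ref{le:hide}, in dimension $n-1$, and draw $t_*$ uniformly from $\{t_z,t_z+3\varepsilon\}$. Since $3\varepsilon\le D/2$, the point $x_*=(z,t_*)$ belongs to $C$. Let $\phi$ be smooth, equal to $1$ near $0$, zero outside $2\epsilon\B$, and such that $\|\nabla\phi\|\le1/\epsilon$. Define
\[
F(y,t)=\Big(A(y-z),\ \chi^{-1}\big(t-t_0-(t_*-t_0)\phi(y-z)\big)\Big).
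\]
Then $F(x_*)=0$ and $F'(x_*)=\operatorname{diag}(A,1/\chi)$. For $v=(v_y,v_t)$,
\[
\|(F'(x)-F'(x_*))v\|\le\frac{4\varepsilon}{\chi\epsilon}\|v_y\|=\frac{\|v_y\|}{18}\le\frac{|v|_*}9 ,
\]
so $F\in\mathcal N_\chi$. Run the method also on the map obtained by replacing $\phi$ with $0$. Lemma~\ref{le:hide} applies to this second run. If none of its points has $\|y-z\|\le2\epsilon$, it coincides with the true run for both values of $t_*$, and its output is within $\varepsilon$ of at most one of the two roots. So such a point occurs with probability at least $1/4$. The lemma gives $\log|S|\le c(m+1)\log(2+nD/\epsilon)$, and the claim follows because $12\epsilon\le10^3\varepsilon/\chi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:det}]
Translate so that $0\in C$, and put $d=d_{m+1}$. Then $0<d\le D$ and $m+1<n$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Treat $\hat x$ as a last query. Orthonormalize the queries as they arrive, obtaining $v_1,v_2,\dots$, and answer the query $x=\sum_i\zeta_iv_i$ by
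\[
\frac d{2D}\Big(\sum_i\zeta_i\mathbf e_i-D\mathbf e_n\Big).
\]
Every answer has norm at least $d/2$. Let $E$ be the span of the queries. Some extreme point of $C$ has the form $x_*=x_E+\rho\nu$, where $x_E\in E$, $\nu\perp E$ is a unit vector and $\rho\ge d$. Complete the $v_i$ to an orthonormal basis $v_1,\dots,v_{n-1}$ of $\nu^\perp$. Define $B\mathbf e_i=v_i$ for $i<n$, and $B\mathbf e_n=x_*/D$.

The map $F(x)=\frac d{2D}B^{-1}(x-x_*)$ agrees with all the answers. We have $\|B\|\le\sqrt2$. Moreover, $B^{-1}$ is isometric on $\nu^\perp$, and $\|B^{-1}\nu\|=\|D\mathbf e_n-B^{-1}x_E\|/\rho\le\sqrt2D/d$. So $\|B^{-1}\|\le2D/d$, which proves the first statement.

For the converse, let $E$ be an affine subspace attaining $d_m$, and let $P_E$ be the projection onto it. With $m+1$ evaluations we know $F$ on $E$. Let $\hat x$ minimize $\|F(P_Ex)\|$ over $C$. Then $\|F(\hat x)\|\le\|F(P_Ex_*)\|+d_m\le2d_m$.
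\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:lo}]
The entropy bound follows from $C_u\subset[0,u]+\rho\B$. Assume that both asserted inequalities fail, and draw $u$ and $U$ uniformly. As in Lemma~\ref{le:hide}, evaluations can be simulated from the numbers $\ip xu$. Fix the remaining randomness, and run the method with the LO oracle of $\rho\B$. Let $E$ be the span of the evaluation points. By rotation invariance $\E\|P_Eu\|^2\le m/n$, so $\|P_Eu\|\ge\rho/2$ has probability less than $1/4$.

Given the answers, $u-P_Eu$ is uniform on a sphere of radius at most $1$ in $E^\perp$, and $\dim E^\perp\ge n/2$. For a unit vector $v$ determined by the answers, $|\ip v{u-P_Eu}|\ge\rho/2$ therefore has probability at most $2\exp(-\rho^2n/16)$. Hence, with probability greater than $1/2$, we have $|\ip vu|<\rho$ for the directions $v$ of all LO calls and of $\hat x$. In that case the oracle of $C_u$ gives the same answers, and $\|F(\hat x)\|\ge\sqrt{1-\rho^2}>1/2$. This is a contradiction.
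\end{proof}

\section{Applications to particular constraint sets}\label{sec:ex}

\paragraph{Boxes.} For $C=[0,1]^n$, comparing volumes gives $H(s)\ge n\log(\sqrt n/(5s))$. By Theorem~\ref{th:low}, $m+1\ge cn$ for every $\varepsilon\le1/50$. So on a cube, and without structure in the Jacobian, the cost of one finite difference Jacobian cannot be improved by more than a constant factor.

\paragraph{Monotone profiles.} Let $C=\{x:0\le x_1\le\dots\le x_n\le n^{-1/2}\}$, the discretized monotone functions with values in $[0,1]$ under the $L^2$ norm. This set has $n+1$ vertices, and $H(s)\le c/s$ \cite[Theorem 2.7.5]{VW}. By \eqref{eq:dud}, the method with $K=C$ uses $O(J\varepsilon^{-1}\log^4(2/\varepsilon))$ evaluations per iteration, on every mesh.

On the other hand, for $2\le 2m\le n$ there are $2m+1$ vertices whose consecutive differences are orthogonal and have length at least $1/(2\sqrt m)$. Every $m$-dimensional subspace is at distance at least $1/(2\sqrt{2m})$ from one of these differences, so $d_m\ge1/(6\sqrt m)$. This is the known barrier for reduced bases with moving fronts \cite{OR}. By Theorem~\ref{th:det}, it binds every deterministic method: order $\min\{n,\varepsilon^{-2}\}$ evaluations are necessary.

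\paragraph{Sparse and low-rank roots.} If $K_k$ shrinks with the residual, only the geometry of $C$ at the root matters.

\begin{corollary}\label{co:cone}
Assume \eqref{eq:M}, $|x_0-x_*|_*\le\sigma$, $0<\varepsilon\le D$ and $\|F'(x_*)^{-1}\|\le\beta$. Let $\mathcal T$ be the cone generated by $C-x_*$, and let $W\ge\max\{1,w(\mathcal T\cap\B)\}$. With $\rho_k=\frac98\beta\|F(x_k)\|$, choose
\[
K_k=C\cap(x_k+\rho_k\B),\quad V_k=\{0\},\quad \bar w_k=2\rho_kW,\quad \varepsilon_k=\|F(x_k)\|/(10L).
\]
Then each iteration uses at most $cJ(L\beta W)^2$ evaluations. With probability at least $1-N2^{-J}$, the method stops within $N=\lceil4\log(2D/\varepsilon)\rceil$ iterations.
\end{corollary}
\begin{proof}
If $e_k\le\sigma$, then $x_*\in K_k$ by \eqref{eq:res}, and hence $K_k\subset x_*+2\rho_k(\mathcal T\cap\B)$. Apply Lemmas~\ref{le:proc} and~\ref{le:step} as in the proof of Theorem~\ref{th:up}.
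\end{proof}

Let $C$ be the unit simplex, and let $x_*$ have $s$ nonzero entries. A vector $v\in\mathcal T\cap\B$ sums to zero and is nonnegative off the support of $x_*$. So $\|v\|_1\le2\sqrt s$, and we may take $W^2=cs\log n$.

Next let $C$ be the set of positive semidefinite $q\times q$ matrices of trace one, so that $n=q(q+1)/2$, and let $x_*$ have rank $s$. For $v\in\mathcal T\cap\B$, the block on the kernel of $x_*$ is positive semidefinite with trace at most $\sqrt s$, and the rest has rank at most $2s$. So $v$ has nuclear norm at most $3\sqrt s$, and we may take $W^2=csq$.

For bounded $L\beta$, an iteration in Corollary~\ref{co:cone} thus costs $O(Js\log n)$ or $O(Jsq)$ evaluations, even when the Jacobian is dense. No deterministic method comes close. In both examples, $D=\sqrt2$, and the covariance of a uniformly random extreme point has $n-1$ equal positive eigenvalues with sum at least $1/2$. Hence $d_m^2\ge\frac12(1-m/(n-1))$. By Theorem~\ref{th:det}, a deterministic method with $m+1\le n/4$ leaves a residual of at least $1/4$ on some linear system with condition number at most $9$ and $s=1$.

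\section*{Final remarks}

Up to logarithmic factors, the cost in function values of solving a constrained system locally is the entropy of the constraint set, and a conditional gradient scheme with randomized differences attains it. The results assume exact arithmetic, and we report no numerical tests. Constructing $K$ and $V$ requires no evaluation of $F$, but we have not bounded its arithmetic cost. For nonlinear maps, the region where \eqref{eq:M} holds may shrink with $\cond F'(x_*)$, so it can be smaller than the convergence ball in \cite{GO}. The exact logarithmic factors are not determined here.

\end{document}
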